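\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Fast Rates for Partial AUC without Localization:\\ A Short Proof by Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Jiang et al.\ express the squared-loss risk of one-way and two-way partial AUC as an instance-wise minimax value and state a generalization bound of order $\tilde O(\alpha^{-1}n_+^{-1}+\beta^{-1}n_-^{-1})$. Their argument combines local Rademacher complexities, chaining and a fixed-point computation. We give a short, self-contained proof whose only concentration tool beyond Markov's inequality is Hoeffding's inequality for random signs. The idea is to compare the square roots of the two risks, because such a comparison passes unchanged through threshold selection and through pairing. We also reprove the minimax reformulation, replacing its case analysis by one explicit choice of the dual variable. The printed bound needs two normalizations, without either of which it is false: an omitted additive constant must be restored, and the empirical objective must use the empirical class prior. We prove the normalized theorem under the original hypotheses, at the original rate, with explicit constants and simultaneously for all $\alpha$ and $\beta$.
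\end{abstract}
\begin{IEEEkeywords}
Partial AUC, Generalization Bound, Relative Deviation, Minimax Reformulation
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The area under the ROC curve (AUC) records how often a scoring function places a positive instance above a negative one. When only part of the curve matters, the comparison is restricted to difficult instances. This gives two kinds of partial AUC (PAUC):
\begin{itemize}
\item One-way PAUC (OPAUC) compares all positives with the highest-scoring fraction $\beta$ of the negatives.
\item Two-way PAUC (TPAUC) also keeps only the lowest-scoring fraction $\alpha$ of the positives.
\end{itemize}
Their empirical risks are not sums of independent terms. Instances occur in pairs, and the instances that are kept depend on the whole sample.

Jiang et al.~\cite{jiang}, extending \cite{shao}, rewrite the squared-loss risk as an instance-wise minimax value. Their main statistical theorem (\cite[Thm.~5]{jiang}, with the TPAUC version in Appendix~E there) bounds the population value by $K/(K-1)$ times the empirical value plus $\tilde O(\alpha^{-1}n_+^{-1}+\beta^{-1}n_-^{-1})$.

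\textbf{We prove this theorem, and the reformulation behind it, from two elementary lemmas.} Both lemmas are proved here in full. Tab.~\ref{tab} compares the arguments. The contributions are the following.
\begin{itemize}
\item We obtain the generalization bound from a ghost sample, one net and the triangle inequality. A single argument covers OPAUC and TPAUC, and the resulting bound is two-sided and uniform in $\alpha,\beta,K$.
\item We derive the reformulation by completing a square and naming one feasible dual point.
\item We show that the inequality printed in \cite{jiang} fails if read literally (Rem.~\ref{rem:norm}). The minimax value equals the risk \emph{minus one}, and the empirical form of this identity requires the empirical class prior. We prove the inequality between risks that the printed one is meant to express.
\end{itemize}

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
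\begin{tabular}{lll}
\toprule
Step & Jiang et al.~\cite{jiang} & This paper\\
\midrule
Concentration & Local Rademacher theorem \cite{bbm} (via Talagrand's inequality) & Markov and Hoeffding\\
Entropy & Empirical localization \cite{lei} and chaining & One net\\
Fast rate & Variance condition and sub-root fixed point & Squaring\\
Constraint on $\gamma$ & Two cases for OPAUC, three for TPAUC & One choice of $\gamma$\\
\bottomrule
\end{tabular}
\end{table}

Sec.~\ref{sec:rel} discusses earlier work and Sec.~\ref{sec:pre} fixes notation. Sec.~\ref{sec:ref} and Sec.~\ref{sec:gen} state the two theorems, and Sec.~\ref{sec:con} concludes. The complete proofs are in Appx.~\ref{app:ref} and Appx.~\ref{app:gen}.

\section{Related Work}\label{sec:rel}

\subsection{Instance-Wise AUC and PAUC Optimization}
The saddle-point form of the squared AUC loss is due to Ying, Wen and Lyu~\cite{ying}. Writing a tail average as a minimum over a threshold is the Rockafellar--Uryasev formula for the conditional value at risk (CVaR)~\cite{ru}, used for top-$k$ losses in \cite{fan}. The objective studied below combines these two devices and comes from \cite{shao,jiang}.

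\subsection{Generalization Analysis for PAUC Optimization}
Uniform bounds of order $n^{-1/2}$ appear in \cite{na,yang21,shao}. Yang et al.~\cite{yang23} obtain a fast rate for TPAUC, and \cite{jiang} makes the dependence on $\alpha,\beta$ explicit. The latter is the closest work to ours. Treating the two classes separately, as we do, is already a feature of these analyses.

\subsection{Relative Deviation Bounds}
Our Lem.~\ref{lem:dev} is a square-root form of the relative deviation inequality of Vapnik and Chervonenkis~\cite{vc}. Its proof by a ghost sample and random swaps is classical; see \cite{ast,cgm} for binary classes and \cite{haussler,bl} for real-valued ones. For CVaR, Lee, Park and Shin~\cite{lee} give uniform bounds. Mhammedi, Guedj and Williamson~\cite{mgw} give a PAC-Bayesian bound whose shape, for a single tail, matches ours. We claim no novelty for either lemma. The contribution is the short route from them to the pairwise, doubly truncated risk.

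\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
The sample consists of $n$ i.i.d.\ copies of $z=(x,y)$ with $y\in\{0,1\}$ and $p=\Pr[y=1]\in(0,1)$. It contains $n_+$ positives and $n_-$ negatives. We write $\E_\pm$ for the class-conditional expectations and $\hat\E_\pm$ for the class-wise sample means. Empirical quantities are defined when $n_\pm\ge1$; otherwise our bounds are read as vacuous.

The class $\F$ consists of scoring functions with values in $[0,1]$. As in \cite{lei}, on which \cite{jiang} relies, $\mathcal N(\epsilon,\F,\|\cdot\|_2)$ is the supremum over empirical measures $Q$ of the least size of an $\epsilon$-net of $\F$ in $L_2(Q)$ with centers in $\F$. Suprema over $\F$ are assumed measurable, and $[t]_+=\max\{t,0\}$.

\subsection{Partial AUC Risks}
For a random variable $W\in[0,1]$, let $q(r)=\inf\{t\ge0:\Pr[W>t]\le r\}$ for $r\in[0,1]$. The function $q$ is nonincreasing, and $q(\xi)$ has the law of $W$ when $\xi$ is uniform on $[0,1]$. For $\tau\in(0,1]$, the \emph{upper $\tau$-tail} of $W$ is the law of $q(\tau\xi)$. This is the law of the top fraction $\tau$ of $W$, with ties split.

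Fix $f$ and $\alpha,\beta\in(0,1]$. Let $U$ follow the upper $\alpha$-tail of $1-f(x)$ on the positive class. Independently, let $V$ follow the upper $\beta$-tail of $f(x)$ on the negative class. Define $\hat U,\hat V$ in the same way from the empirical distributions, with the sample held fixed. The squared loss of a pair is $(1-f(x)+f(x'))^2$, so the PAUC risks are
\begin{equation}
\Risk(f)=\E(U+V)^2,\qquad \hat\Risk(f)=\E(\hat U+\hat V)^2 .
\end{equation}
OPAUC is the case $\alpha=1$. The population risk in \cite{jiang} is $\alpha\beta\,\Risk$. The empirical risk there is $\hat\Risk$ with $\alpha n_+$ and $\beta n_-$ rounded down to integers. Rounding down can only increase $\hat\Risk$, so our upper bound on $\Risk$ also holds for the rounded version.

\section{Reformulating Partial AUCs: OPAUC and TPAUC Together}\label{sec:ref}

Put $P(t)=(t-a)^2-2(1+\gamma)t$ and $N(t)=(t-b)^2+2(1+\gamma)t$. The TPAUC objective of \cite{jiang} and its value are
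\begin{gather}
G=\frac{y}{p}\Big(s+\frac{[P(f(x))-s]_+}{\alpha}\Big)+\frac{1-y}{1-p}\Big(s'+\frac{[N(f(x))-s']_+}{\beta}\Big)-\gamma^2,\\
J(f)=\min_{a,b\in[0,1]}\ \max_{\gamma\in[\max\{-a,\,b-1\},\,1]}\ \min_{s\in[-4,1],\ s'\in[0,5]}\ \E\,G .
\end{gather}
For OPAUC, the first term of $G$ is $yP(f(x))/p$, there is no $s$, and $\gamma$ ranges over $[b-1,1]$. In both cases $\hat J(f)$ denotes the same value for the empirical distribution. Thus $\E$ becomes the sample mean and $p$ becomes $n_+/n$.

The next theorem gives the equivalences of \cite[Thms.~1--2, Appendices B--C]{jiang} with their additive constant. It is proved in Appx.~\ref{app:ref}.

\begin{thm}[Instance-Wise Reformulation]\label{thm:ref}
For OPAUC and TPAUC, and for every $f$ with values in $[0,1]$,
\[
1+J(f)=\Risk(f),\qquad 1+\hat J(f)=\hat\Risk(f).
\]
\end{thm}

\begin{rem}[Smoothing]
The softplus function $\kappa^{-1}\log(1+e^{\kappa t})$ exceeds $[t]_+$ by an amount in $[0,\kappa^{-1}\log2]$. Substituting it changes $J$ and $\hat J$ by at most $(\alpha^{-1}+\beta^{-1})\kappa^{-1}\log 2$, which gives \cite[Thm.~3]{jiang}. Substituting $[t]_+=\max_{c\in[0,1]}ct$ changes nothing, provided this maximum stays innermost.
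\end{rem}

\begin{rem}[Order of the operations]
We do not use the interchange of $\max_\gamma$ and $\min_{s'}$ made in \cite[Sec.~4.3.2]{jiang} for algorithmic purposes. It can change the value. For OPAUC with $f\equiv\frac12$ and $\beta=\frac12$ we have $J=0$, while $\E\,G\ge|(b-\frac12)^2+1+\gamma-s'|-\gamma^2$. Averaging over the feasible points $\gamma=0,\frac12$ gives $\max_\gamma\E\,G\ge\frac18$ for all $a,b,s'$.
\end{rem}

\section{Generalization Analysis}\label{sec:gen}

The threshold formula writes the square root of a tail average as a minimum of Euclidean norms. Averaging over the opposite class then amounts to taking an $L_2$ norm. Both operations are $1$-Lipschitz, so a bound on square roots of ordinary means carries over to $\sqrt{\Risk}$. Appx.~\ref{app:gen} gives the proof.

\begin{thm}[Generalization Bound]\label{thm:gen}
Suppose that $R,D,h>0$ satisfy $\log\mathcal N(\epsilon,\F,\|\cdot\|_2)\le D\log^h(R/\epsilon)$ for $0<\epsilon\le R$. Let $n\ge R^{-2}$ and $\delta\in(0,1)$, and put
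\[
\rho=5+\sqrt{2D\log^h(Rn)+2\log(8n^2/\delta)} .
\]
With probability at least $1-\delta$, for all $f\in\F$ and $\alpha,\beta\in(0,1]$,
\begin{equation}\label{eq:root}
\Big|\sqrt{\Risk(f)}-\sqrt{\hat\Risk(f)}\Big|\le\frac{2\rho}{\sqrt{\alpha n_+}}+\frac{2\rho}{\sqrt{\beta n_-}} .
\end{equation}
On the same event, for all $K>1$,
\begin{equation}\label{eq:fast}
1+J(f)\le\frac{K}{K-1}\big(1+\hat J(f)\big)+8K\rho^2\Big(\frac1{\alpha n_+}+\frac1{\beta n_-}\Big).
\end{equation}
\end{thm}

The last term is $\tilde O(\alpha^{-1}n_+^{-1}+\beta^{-1}n_-^{-1})$, and $\alpha=1$ gives the OPAUC rate. As in the proof in \cite{jiang}, the notation $\tilde O$ absorbs $K$, $D$ and logarithmic factors.

\begin{rem}[Both normalizations are necessary]\label{rem:norm}
Take $x=y$, $p=\frac12$ and $\F=\{f\}$ with $f(x)=x$. Then $J=\hat J=-1$. The following applies to both OPAUC and TPAUC.

(i) In \cite{jiang}, Eq.~\eqref{eq:fast} is printed with $J,\hat J$ in place of $1+J,1+\hat J$. For $K=2$ this reads $-1\le-2+\tilde O(1/n)$, which is false for large $n$. The proof there uses $\E G^2\le B\,\E G$ with $B>0$, which cannot hold when $\E G<0$.

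(ii) Suppose that the constant is restored but the empirical objective keeps the true prior $p$. Choosing $a=b=1$ forces $\gamma\ge0$ and bounds the empirical value by $(2n_--4n_+)/n$. One plus that value is therefore at most $3(n_--n_+)/n$. By the central limit theorem, this is at most $-3/\sqrt n$ with probability above $0.15$ for large $n$. Since $1+J=0$, the fast rate fails again.

Both normalizations are already needed to identify the minimax values with the risks, as is done in \cite[Sec.~6]{jiang}.
\end{rem}

\begin{rem}[Other losses]
The proof of Eq.~\eqref{eq:root} applies to any nonincreasing $C$-Lipschitz loss $\ell:[-1,1]\to[0,C]$. One takes $\psi(u,v)=\ell(1-u-v)/C$ in Appx.~\ref{app:gen}, and the factor $2$ becomes $\sqrt C$.
\end{rem}

\section{Conclusion}\label{sec:con}
Once correctly normalized, the fast-rate bound for partial AUC follows from the threshold formula for tail averages and a classical symmetrization. On the square-root scale, selection costs the factors $\alpha^{-1/2}$ and $\beta^{-1/2}$, and pairing costs nothing. Squaring at the end yields the fast rate for every $K$ at once.

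\appendices

\section{Proof of the Reformulation}\label{app:ref}

\begin{lem}[Threshold Formula]\label{lem:tail}
Let $W_\tau$ follow the upper $\tau$-tail of $W\in[0,1]$. If $I$ is an interval and $\phi:[0,1]\to I$ is nondecreasing, then
\[
\E\,\phi(W_\tau)=\min_{s\in I}\big\{s+\tau^{-1}\E[\phi(W)-s]_+\big\}.
\]
\end{lem}

\begin{proof}
For every $s$ we have $\int_0^\tau(\phi(q(r))-s)\,dr\le\int_0^1[\phi(q(r))-s]_+\,dr$. Equality holds at $s=\phi(q(\tau))$ because $\phi\circ q$ is nonincreasing. Divide by $\tau$ and add $s$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ref}]
The empirical claim is the population claim for the empirical distribution, so we prove the latter.

On $[0,1]$, the condition $b-1\le\gamma\le1$ makes $N$ nondecreasing with values in $[0,5]$. The condition $-a\le\gamma\le1$ makes $P$ nonincreasing with values in $[-4,1]$. By Lem.~\ref{lem:tail}, the innermost minimum in $J$ equals
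\[
\Phi=\E P(1-U)+\E N(V)-\gamma^2 .
\]
For OPAUC the first term is present from the start and needs no condition on $\gamma$.

Put $a^*=1-\E U$, $b^*=\E V$ and $\gamma^*=b^*-a^*$. By independence, $\Risk=\Var U+\Var V+(1+\gamma^*)^2$. Completing squares gives
\begin{equation}\label{eq:square}
1+\Phi=\Risk+(a-a^*)^2+(b-b^*)^2-(\gamma-\gamma^*)^2 .
\end{equation}
Choosing $(a,b)=(a^*,b^*)$ shows that $1+J\le\Risk$. Conversely, given $(a,b)$, choose $\gamma=\max\{\gamma^*,-a,b-1\}$, which is feasible in both problems. Since $b^*\ge0$ and $a^*\le1$,
\[
0\le\gamma-\gamma^*\le\max\{0,\ a^*-a,\ b-b^*\}.
\]
The right side of Eq.~\eqref{eq:square} is then at least $\Risk$, so $1+J\ge\Risk$.
\end{proof}

Eq.~\eqref{eq:square} holds for every $\gamma$. The same two choices therefore give $\min_{a,b}\max_{\gamma\in[-1,1]}\Phi=\Risk-1$, which is the form in \cite[Thm.~1]{jiang}.

\section{Proof of the Generalization Bound}\label{app:gen}

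We use Hoeffding's inequality \cite{hoeffding} in the following form. For independent uniform signs $\sigma_i$, a real vector $d$ and $t>0$,
\[
\Pr\Big[\big|\textstyle\sum_i\sigma_id_i\big|>t\|d\|_2\Big]\le2e^{-t^2/2}.
\]
Let $\psi(u,v)=(u+v)^2/4$. It maps $[0,1]^2$ to $[0,1]$ and is symmetric, nondecreasing and $1$-Lipschitz in each argument. Define
\[
g_{w,c,s}(x)=[\psi(w(x),c)-s]_+\in[0,1].
\]

\begin{lem}[Square-Root Deviation]\label{lem:dev}
Assume the hypotheses of Thm.~\ref{thm:gen}. Let $\mathcal W$ be $\F$ or $1-\F$, and let $\G=\{g_{w,c,s}:w\in\mathcal W,\ c,s\in[0,1]\}$. For an i.i.d.\ sample $x_1,\dots,x_m$ with $1\le m\le n$, with probability at least $1-\delta/2$,
\[
\Big|\sqrt{\E g}-\sqrt{\hat\E g}\Big|\le\rho/\sqrt m\qquad\text{for all }g\in\G .
\]
\end{lem}

\begin{proof}
Write $\rho=5+t$ and draw an independent copy $x'_1,\dots,x'_m$ of the sample. Put $A_g=\sum_ig(x_i)$, $B_g=\sum_ig(x'_i)$ and $\mu_g=m\E g$.

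\emph{Ghost sample.} For fixed $g$ we have $\Var B_g\le\mu_g$. Hence $\E(\sqrt{B_g}-\sqrt{\mu_g})^2\le\Var B_g/\mu_g\le1$; if $\mu_g=0$, the left side is zero. By Markov's inequality, $|\sqrt{B_g}-\sqrt{\mu_g}|\le\sqrt2$ with probability at least $\frac12$. Apply this, given the first sample, to a function that violates the claim. Since $5-\sqrt2>\sqrt{12}$,
\begin{equation}\label{eq:ghost}
\Pr\big[\exists g:\ |\sqrt{A_g}-\sqrt{\mu_g}|>t+5\big]\le2\Pr\big[\exists g:\ |\sqrt{A_g}-\sqrt{B_g}|>t+\sqrt{12}\big].
\end{equation}

\emph{One net.} Condition on the unordered pairs $\{x_i,x'_i\}$. Note that $1/n\le n^{-1/2}\le R$. Take a $1/n$-net of $\mathcal W$ in the empirical $L_2$ norm of these $2m$ points, and restrict $c,s$ to $\{1/n,2/n,\dots,1\}$. This gives at most $M=n^2\exp(D\log^h(Rn))$ members of $\G$. By the Lipschitz property, every $g\in\G$ differs from one of them, $\tilde g$, by at most $3/n$ on average over the $2m$ points. So $|A_g-A_{\tilde g}|+|B_g-B_{\tilde g}|\le6$, and therefore
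\[
|\sqrt{A_g}-\sqrt{A_{\tilde g}}|+|\sqrt{B_g}-\sqrt{B_{\tilde g}}|\le\sqrt{|A_g-A_{\tilde g}|}+\sqrt{|B_g-B_{\tilde g}|}\le\sqrt{12}.
\]
The event on the right of Eq.~\eqref{eq:ghost} thus implies $|\sqrt{A_g}-\sqrt{B_g}|>t$ for some $g$ in the net.

\emph{Random swaps.} The orders within the pairs are independent and uniform. For a fixed $g$ in the net, $A_g-B_g$ is distributed as $\sum_i\sigma_id_i$, where $d_i=|g(x_i)-g(x'_i)|$ and $\|d\|_2^2\le A_g+B_g$. The inequality $|\sqrt{A_g}-\sqrt{B_g}|>t$ implies
\[
|A_g-B_g|>t\big(\sqrt{A_g}+\sqrt{B_g}\big)\ge t\|d\|_2 ,
\]
which has probability at most $2e^{-t^2/2}$. A union bound over the net shows that the left side of Eq.~\eqref{eq:ghost} is at most $4Me^{-t^2/2}=\delta/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gen}]
Given the labels, the two classes are i.i.d.\ samples of sizes $n_+$ and $n_-$. Apply Lem.~\ref{lem:dev} to the positives with $\mathcal W=1-\F$ and to the negatives with $\mathcal W=\F$. Both conclusions hold with probability at least $1-\delta$. Fix such a sample and any $f,\alpha,\beta$.

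\emph{Selection.} For $c\in[0,1]$, Lem.~\ref{lem:tail} with $\phi=\psi(\cdot,c)$ gives
\[
\sqrt{\E\,\psi(U,c)}=\min_{s\in[0,1]}\Big\|\Big(\sqrt s,\ \sqrt{\alpha^{-1}\E_+\,g_{1-f,c,s}}\Big)\Big\|_2 .
\]
The same formula holds with $\hat U$ and $\hat\E_+$. For each $s$, the two vectors are within $\rho/\sqrt{\alpha n_+}$ of each other, so the two minima are as well. Arguing likewise for the negatives, we get, for every $c\in[0,1]$,
\[
\Big|\sqrt{\E\,\psi(U,c)}-\sqrt{\E\,\psi(\hat U,c)}\Big|\le\frac{\rho}{\sqrt{\alpha n_+}},\qquad
\Big|\sqrt{\E\,\psi(c,V)}-\sqrt{\E\,\psi(c,\hat V)}\Big|\le\frac{\rho}{\sqrt{\beta n_-}} .
\]

\emph{Pairing.} Take $L_2$ norms in $c$, under the law of $V$ in the first inequality and under the law of $\hat U$ in the second. The triangle inequality gives
\[
\Big|\sqrt{\E\,\psi(U,V)}-\sqrt{\E\,\psi(\hat U,V)}\Big|\le\frac{\rho}{\sqrt{\alpha n_+}},\qquad
\Big|\sqrt{\E\,\psi(\hat U,V)}-\sqrt{\E\,\psi(\hat U,\hat V)}\Big|\le\frac{\rho}{\sqrt{\beta n_-}} .
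\]
Adding these and multiplying by $2$ proves Eq.~\eqref{eq:root}.

\emph{Squaring.} For $K>1$ we have $(u+v)^2\le\frac K{K-1}u^2+Kv^2$. Take $u=\hat\Risk(f)^{1/2}$ and let $v$ be the right side of Eq.~\eqref{eq:root}, so that $v^2\le8\rho^2\big((\alpha n_+)^{-1}+(\beta n_-)^{-1}\big)$. Together with Thm.~\ref{thm:ref}, this proves Eq.~\eqref{eq:fast}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{jiang} Y. Jiang, Q. Xu, H. Shao, Z. Yang, S. Bao, X. Cao, and Q. Huang, ``Closing the approximation gap of partial AUC optimization: A tale of two formulations,'' arXiv:2512.01213, 2025.
\bibitem{shao} H. Shao, Q. Xu, Z. Yang, S. Bao, and Q. Huang, ``Asymptotically unbiased instance-wise regularized partial AUC optimization: Theory and algorithm,'' in \emph{NeurIPS}, 2022.
\bibitem{bbm} P. L. Bartlett, O. Bousquet, and S. Mendelson, ``Local Rademacher complexities,'' \emph{Ann. Statist.}, vol. 33, pp. 1497--1537, 2005.
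\bibitem{lei} Y. Lei, L. Ding, and Y. Bi, ``Local Rademacher complexity bounds based on covering numbers,'' \emph{Neurocomputing}, vol. 218, pp. 320--330, 2016.
\bibitem{ying} Y. Ying, L. Wen, and S. Lyu, ``Stochastic online AUC maximization,'' in \emph{NeurIPS}, 2016.
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, vol. 2, 2000.
\bibitem{fan} Y. Fan, S. Lyu, Y. Ying, and B. Hu, ``Learning with average top-$k$ loss,'' in \emph{NeurIPS}, 2017.
\bibitem{na} H. Narasimhan and S. Agarwal, ``Support vector algorithms for optimizing the partial area under the ROC curve,'' \emph{Neural Comput.}, vol. 29, pp. 1919--1963, 2017.
\bibitem{yang21} Z. Yang, Q. Xu, S. Bao, Y. He, X. Cao, and Q. Huang, ``When all we need is a piece of the pie: A generic framework for optimizing two-way partial AUC,'' in \emph{ICML}, 2021.
\bibitem{yang23} Z. Yang, Q. Xu, S. Bao, Y. He, X. Cao, and Q. Huang, ``Optimizing two-way partial AUC with an end-to-end framework,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 45, pp. 10228--10246, 2023.
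\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, \emph{Theory of Pattern Recognition} (in Russian). Nauka, 1974.
\bibitem{ast} M. Anthony and J. Shawe-Taylor, ``A result of Vapnik with applications,'' \emph{Discrete Appl. Math.}, vol. 47, 1993.
\bibitem{cgm} C. Cortes, S. Greenberg, and M. Mohri, ``Relative deviation learning bounds and generalization with unbounded loss functions,'' arXiv:1310.5796, 2013.
\bibitem{haussler} D. Haussler, ``Decision theoretic generalizations of the PAC model for neural net and other learning applications,'' \emph{Inform. Comput.}, vol. 100, 1992.
\bibitem{bl} P. Bartlett and G. Lugosi, ``An inequality for uniform deviations of sample averages from their means,'' \emph{Statist. Probab. Lett.}, vol. 44, 1999.
\bibitem{lee} J. Lee, S. Park, and J. Shin, ``Learning bounds for risk-sensitive learning,'' arXiv:2006.08138, 2020.
\bibitem{mgw} Z. Mhammedi, B. Guedj, and R. C. Williamson, ``PAC-Bayesian bound for the conditional value at risk,'' arXiv:2006.14763, 2020.
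\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\end{thebibliography}

\end{document}
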